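# Ranking Robust Itemsets by Counting Missing Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of an itemset is the probability that a given property of the itemset survives when each transaction is kept with probability $\alpha$. Tatti, Moerchen, and Calders proved that, on a large resample of the data, expected robustness at any fixed $\alpha$ agrees with their parameter-free ranking. We give a simpler proof. Both rankings are weighted sums of the same counts, and one union bound shows that the first non-zero count decides them both. The proof uses neither inclusion–exclusion nor monotonicity of the property. It also shows that more than $(\ln 2)\,n^2/\alpha$ draws always suffice for a dataset of $n$ transactions, and we prove that this is optimal up to a constant factor.

**Key words:** robust itemsets, subsampling, ranking, closed itemsets, free itemsets

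## 1. Introduction

Itemset mining often reports far more patterns than an analyst can read. Keeping only the closed or the free itemsets helps, but a single transaction can decide whether an itemset has such a property. Tatti et al. [2014] therefore score an itemset by its *robustness*, the probability that the property holds in a random subsample.

This score depends on the sampling probability $\alpha$. To remove the parameter, they rank itemsets by their robustness as $\alpha$ approaches $1$. Their main result on this ranking (Proposition 4.9 in their paper) justifies the choice. If the dataset is enlarged by drawing from it with replacement, then expected robustness at *every* fixed $0<\alpha<1$ eventually respects the ranking.

In this paper we prove this result by asking only which of the original transactions are missing. Subsampling with a probability near $1$ deletes a random set of transactions. So does drawing a large resample and then subsampling it. In both experiments, sets of equal size are equally likely, and a larger set is negligible next to a smaller one. Hence the two experiments rank itemsets in the same way.

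We review earlier work in Section 2 and give the definitions in Section 3. Section 4 contains the whole proof. Section 5 is a supplement on how large the resample must be. Sections 6 and 7 compare the two proofs and conclude.

## 2. Related work and motivation

The only earlier proof known to us is that of Tatti et al. [2014]. It writes the property as a conjunction of clauses and expands the robustness by inclusion–exclusion over the clauses. It then averages each term over the resample with the binomial theorem, regroups the signed terms, and isolates the dominant one. We keep the final step, a comparison of leading terms, and do without the expansion.

The counts that we use are not new. Tatti et al. describe their ranking by the number of deletions of each size that destroy the property (their Proposition 4.4), but they do not use this description for resampling. For closed itemsets, similar counts appear in the stability indices of Kuznetsov [2007], and stability equals robustness at $\alpha = 1/2$ [Kuznetsov and Makhalova 2016]. In network reliability, it is standard to compare two graphs by the first size at which their numbers of cuts differ; see, for example, Romero and Safe [2023]. Buzmakov et al. [2014] study experimentally how stability behaves across samples from one population, and Buzmakov et al. [2017] estimate robustness with a union bound.

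Our argument borrows two further ideas. First, if the components of a system fail exchangeably, then its reliability depends on its structure only through the number of working states of each size. This is the principle behind system signatures [Samaniego 1985; Marichal et al. 2011]. Second, a sample drawn with replacement can be studied through its set of distinct units [Basu 1958; Raj and Khamis 1958]. The estimate that we apply to this set is the usual one for the coupon collector's problem. Our contribution is to combine these ideas into a proof of the ranking result, and to determine the worst-case sample size. The proofs below rely on none of the cited results.

## 3. Robust itemsets

In this section we recall the setting of Tatti et al. [2014].

### 3.1 Notation and definitions

Fix $K$ items. A *transaction* is a vector in $\{0,1\}^K$ together with an identifier, and a *dataset* $D$ is a finite set of transactions. Different transactions may carry the same vector. An *itemset* is a set of items. A *predicate* $\sigma$ assigns a value $\sigma(X;D)\in\{0,1\}$ to every itemset $X$ and dataset $D$.

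Two predicates will serve as examples. An itemset $X$ is *closed* if, for every item $a\notin X$, some transaction contains $X$ but not $a$. It is *free* if, for every $a\in X$, some transaction contains $X\setminus\{a\}$ but not $a$.

**Definition 3.1.** We call $\sigma$ a *presence predicate* if $\sigma(X;D)$ depends on $D$ only through the set of vectors that occur in $D$.

Tatti et al. state their result for *monotone CNF predicates*. For these, each $X$ has sets of vectors $B_1,\dots,B_L$ such that $\sigma(X;D)=1$ exactly when $D$ contains a vector from every $B_i$. Such a predicate is plainly a presence predicate. Their class includes the four properties that they study: being closed, free, non-derivable, and totally shattered.

### 3.2 Measuring robustness

**Definition 3.2.** Let $D_\alpha$ be the random subset of $D$ that contains each transaction independently with probability $\alpha$. The *robustness* of $X$ is
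$$r(X;\sigma,D,\alpha)=p\big(\sigma(X;D_\alpha)=1\big).$$
We omit $\sigma$ when it is fixed.

**Example 3.3.** Our running example has items $a,b,c$ and four transactions,
$$D=\begin{bmatrix}1:&0&1&0\\2:&1&1&0\\3:&1&0&1\\4:&1&0&1\end{bmatrix}.$$
Let $\sigma$ be freeness. The itemset $a$ stays free exactly when transaction 1 is kept. The itemset $bc$ needs one of the transactions 1, 2 and one of the transactions 3, 4. Thus
$$r(a;D,\alpha)=\alpha\qquad\text{and}\qquad r(bc;D,\alpha)=\big(1-(1-\alpha)^2\big)^2 .$$
So $bc$ is the more robust itemset just below $\alpha=1$, while $a$ is the more robust at $\alpha=1/4$.

## 4. Ordering patterns

We now define the parameter-free order and prove the main result. We write $\gamma$ for a sampling probability that tends to $1$, and reserve $\alpha$ for a fixed one.

**Definition 4.1** [Tatti et al. 2014]. We write $X\prec_\sigma Y$ in $D$ if there is $\beta<1$ such that $r(X;D,\gamma)\le r(Y;D,\gamma)$ for all $\gamma\in[\beta,1]$, with strict inequality for at least one such $\gamma$.

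For a non-empty dataset $D$, let $R_m$ consist of $m$ independent draws from the empirical distribution of $D$. That is, each draw picks a transaction of $D$ uniformly and copies it under a new identifier.

The result of Tatti et al. is the "only if" part of the next proposition, for monotone CNF predicates.

**Proposition 4.2.** *Let $\sigma$ be a presence predicate, $D$ a non-empty dataset, $X$ and $Y$ itemsets, and $0<\alpha<1$. Then $X\prec_\sigma Y$ in $D$ if and only if there is $M$ such that*
$$\mathrm E\,[r(X;R_m,\alpha)]<\mathrm E\,[r(Y;R_m,\alpha)]\qquad\text{for all } m>M .$$

*Proof.* Let $n=|D|$, and for $0\le k\le n$ put
$$d_k=\sum_{U\subseteq D,\ |U|=k}\big(\sigma(Y;D\setminus U)-\sigma(X;D\setminus U)\big).$$
By the definition of robustness,
$$r(Y;D,\gamma)-r(X;D,\gamma)=\sum_{k=0}^n d_k\,\gamma^{n-k}(1-\gamma)^k. \tag{1}$$

Now draw $R_m$ and subsample it with probability $\alpha$. Let $T$ be the set of transactions of $D$ that have no surviving copy. The subsample contains the same vectors as $D\setminus T$, so $\sigma$ takes the same values on both. By symmetry, $p(T=U)$ is a number $p_k$ that depends on $U$ only through $k=|U|$. Hence
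$$\mathrm E\,[r(Y;R_m,\alpha)-r(X;R_m,\alpha)]=\sum_{k=0}^n d_k\,p_k. \tag{2}$$

Each draw yields a surviving copy of a member of $U$ with probability $\alpha k/n$, so $p(T\supseteq U)$ equals $q_k=(1-\alpha k/n)^m$. If $T\supsetneq U$, then $T$ also contains one of the other $n-k$ transactions. The union bound therefore gives
$$q_k-(n-k)\,q_{k+1}\le p_k\le q_k\quad\text{for } k<n,\qquad\text{and}\qquad p_n=q_n. \tag{3}$$
As $m\to\infty$ we have $q_{k+1}/q_k\to0$, and so $p_k/q_k\to1$.

Thus in (1), as $\gamma\uparrow1$, and in (2), as $m\to\infty$, the weights of the $d_k$ are eventually positive, and the ratio of each weight to the preceding one tends to $0$. Both sums therefore eventually have the sign of the first non-zero $d_k$, or vanish identically if there is none. Each of the two conditions in the proposition holds exactly when this coefficient exists and is positive. ∎

**Example 4.3.** In the running example, the numbers of deletions of sizes $0,\dots,4$ that leave $bc$ free are $1,4,4,0,0$. For $a$ they are $1,3,3,1,0$. With $X=a$ and $Y=bc$ we get $d=(0,1,1,-1,0)$. Hence $a\prec_\sigma bc$, and on large resamples $bc$ has the greater expected robustness even at $\alpha=1/4$.

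## 5. Computing the sample size

Tatti et al. give no value for $M$. In this section we read one off from (3) and show that it cannot be improved in general by more than a constant factor. We keep the notation of the preceding proof, and we use the estimate
$$\frac{q_{k+1}}{q_k}=\Big(1-\frac{\alpha}{n-\alpha k}\Big)^m\le e^{-\alpha m/n}\qquad\text{for } k<n. \tag{4}$$

### 5.1 An upper bound

**Proposition 5.1.** *In the setting of Proposition 4.2, assume that $X\prec_\sigma Y$, and let $l$ be the first index with $d_l\ne0$. If $l=n$, we may take $M=0$. Otherwise we may take*
$$M=\frac n\alpha\,\ln\left(2\binom n{l+1}\right)\le\frac{n^2\ln 2}{\alpha}.$$

*Proof.* The coefficient $d_l$ is a positive integer. If $l=n$, the sum (2) equals $d_nq_n>0$.

Let $l<n$ and write $C=\binom n{l+1}$, so that $n-l\le C\le 2^{n-1}$. Since $|d_k|\le\binom nk$, the terms of (2) with $k>l$ add up to at least $-p(|T|>l)$. A union bound over the sets of size $l+1$ gives $p(|T|>l)\le Cq_{l+1}$. By (3), the sum (2) is therefore at least
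$$p_l-Cq_{l+1}\ \ge\ q_l-2Cq_{l+1}.$$
By (4), this is positive as soon as $e^{\alpha m/n}>2C$. ∎

**Example 5.2.** In the running example $n=4$ and $l=1$. For $\alpha=1/4$ we obtain $M=16\ln12<40$.

### 5.2 A lower bound

The quadratic dependence on $n$ is already needed for closed itemsets.

**Proposition 5.3.** *Let $\sigma$ be closedness. For every sufficiently large integer $h$ there are a dataset of $n=3h$ transactions and itemsets $X\prec_\sigma Y$ such that, for every $0<\alpha<1$,*
$$\mathrm E\,[r(X;R_m,\alpha)]>\mathrm E\,[r(Y;R_m,\alpha)]\qquad\text{at } m=\big\lfloor n^2/(9\alpha)\big\rfloor .$$

*Proof.* Split the transactions into a block $D_1$ of size $h$ and a block $D_2$ of size $2h$. Let item $x$ occur exactly in $D_1$, and let item $y$ occur exactly in $D_2$. For each $W\subseteq D_2$ with $|W|=h+1$, add an item that occurs exactly in $D_2\setminus W$. Put $X=\{x\}$ and $Y=\{y\}$.

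Then $X$ fails to be closed in $D\setminus U$ exactly when $U\supseteq D_1$, and $Y$ fails exactly when $U$ contains some $W$. Hence $d_k=0$ for $k<h$ and $d_h=1$, so $X\prec_\sigma Y$. In the subsample of $R_m$, the itemset $X$ fails with probability $q_h$. The itemset $Y$ fails with probability at least $\binom{2h}{h+1}p_{h+1}$.

Our choice of $m$ gives $h^2-1<\alpha m\le h^2$. By (3) and (4),
$$p_{h+1}\ge\big(1-3h\,e^{-(h^2-1)/(3h)}\big)\,q_{h+1}\ge q_{h+1}/2$$
for large $h$. Since $n-\alpha h\ge 2h$, and $1-u\ge e^{-2u}$ for $0\le u\le1/2$, we also have
$$q_{h+1}/q_h\ge\big(1-\alpha/(2h)\big)^m\ge e^{-h}.$$
Finally, $\binom{2h}{h+1}\ge\frac12\binom{2h}{h}\ge 4^h/(4h+2)$. The failure probability of $Y$ is therefore at least $(4/e)^h/(8h+4)$ times that of $X$. This factor exceeds $1$ for large $h$, independently of $\alpha$. ∎

## 6. Discussion

The original proof works with the clauses of the predicate and with the signed terms that inclusion–exclusion produces from them. Ours uses only that repeating a vector changes nothing. This is why it also covers predicates that are not monotone, such as "closed but not free". The coefficients $d_k$ are differences of two counts of subsets, so they are bounded by $\binom nk$ however many clauses there are. This is why the bound on $M$ does not depend on the predicate or on the number of items.

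Like the original result, Proposition 4.2 compares expectations and makes no claim about an individual resample. The dataset in Proposition 5.3 has exponentially many items, so smaller bounds may hold when the items are few.

## 7. Summary

Subsampling near probability $1$ and subsampling a large resample both delete a symmetric random set of transactions, and both overwhelmingly favor smaller sets. This proves the ranking result of Tatti et al. for every presence predicate. The number of draws needed in the worst case is $\Theta(n^2/\alpha)$.
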